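# The size of the set from which a curvilinear search converges to a saddle point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartholomew-Biggs, Beddiaf and Christianson have proposed crossing regions of non-convexity by a search, with extrapolation, along either of two approximations to the continuous steepest descent path. The resulting methods are Nimp1 and Behrman's method. We consider a stationary point of a function of $n\ge2$ variables at which the Hessian has a negative eigenvalue and near which it is Lipschitz. We study the set of starting points whose iterates stay close to this point and converge to it. Its largest possible Hausdorff dimension is $n-1+\min(1,s)$, where $s>0$ is determined explicitly by the search parameters, and a quartic polynomial attains this value. A dimension above $n-1$ requires one of finitely many ratios between Hessian eigenvalues. For Nimp1, $s<1$ for all admissible parameters, so the set has measure zero. For Behrman's method some admissible parameters, though not those of the published experiments, give $s>1$. A nondegenerate saddle point can then attract an open set.

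**Keywords:** Non-convex optimization, continuous steepest descent path (CSDP), curvilinear search, extrapolation, saddle points, Hausdorff dimension.

## 1 Introduction and overview of the paper

In this paper we take up a question left open by Bartholomew-Biggs, Beddiaf and Christianson [2]. Their Algorithm 3 searches along an approximate continuous steepest descent path (CSDP), and extrapolates when the Hessian is indefinite and a trial step does well. One choice of path gives Nimp1 and another gives a version of Behrman's method [3]. The two perform very similarly in their experiments.

It is argued in [2] that Nimp1 should converge to a saddle point only in exceptional circumstances. The supporting result, Theorem 6.3 there, assumes that the gradient always has a component along an eigenvector with a negative eigenvalue. It shows that the path then contains a point below the saddle of the quadratic model. The authors do not claim that their search finds such a point.

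We determine how large the exceptional set can be near a saddle point at which the Hessian is locally Lipschitz and has a negative eigenvalue. For a smooth iteration one would expect a hypersurface at most. Here, however, different sequences of decisions about extrapolation can lead to different hypersurfaces, and uncountably many sequences can occur. We obtain the following results for $n\ge2$.

- The largest possible dimension of the local attracted set is $n-1+\min(1,s)$, with $s$ given by equation (6) below. It is attained on a quartic, by iterates which all satisfy the assumption on the gradient made in [2].
- With the parameters used in [2], this dimension is approximately $n-1+0.147$ for Nimp1 and $n-1+0.159$ for Behrman's method.
- Algorithm 3 takes its first trial shift to be at least twice the modulus of the most negative eigenvalue. For Nimp1, the factor 2 is the largest which makes the local attracted set null for all values of the other parameters. For Behrman's method the largest such factor is $1/\ln2$, so the algorithm as stated can be trapped from an open set.

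The scope of these statements should be kept in mind. We work in exact arithmetic and without a stopping test. The upper bounds are local, and we show that they cannot be made global for all smooth functions. The examples need an exact ratio between two eigenvalues, and we show that this too is unavoidable. The open trap for Behrman's method needs a much stricter extrapolation test than the one used in the experiments of [2].

Section 2 reviews earlier work and Section 3 describes the search. The upper bound is proved in Section 4 and the matching example is constructed in Section 5. Section 6 compares the two methods, and the last section gives our conclusions.

## 2 Minimization methods and saddle points

Suppose that a method repeatedly applies one smooth map, and that a saddle point is an unstable fixed point of this map. The centre-stable manifold theorem then places the locally attracted points in a hypersurface. Lee, Simchowitz, Jordan and Recht [6] used this fact to show that steepest descent with a small constant step almost never converges to a strict saddle. They left open the case of steps chosen by a line search. Truong et al. [11] applied the stable manifold argument to a modified Newton method.

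The work closest to ours is by Muşat and Boumal. In [8] they explain that a backtracking search gives a discontinuous iteration, to which the classical argument does not apply. They prove avoidance, for almost every initial step size, for a modified Armijo rule whose step eventually becomes constant. In [9] they treat sequences of maps which vary from step to step but are fixed in advance. For the search in [2] the sequence depends on the starting point and need not settle down. We know of no earlier determination of the size of the attracted set in that situation.

Several of our tools are classical. Lemma 4.2 is a version of Poincaré's theorem on linear recurrences, and Lemma 4.4 is the usual invariant cone argument. Equation (6) is the equation for the dimension of a self-similar set [5]. The use of overlapping expanding maps to thicken a stable set underlies the blenders of Bonatti and Díaz [4]. It also appears in the stabilization of unstable systems by finitely many controls [10]. Our task is to show that the tests in a curvilinear search can act as such a controller, and to find exactly how much they can achieve.

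## 3 Curvilinear searches along continuous steepest descent paths

Let $g$ and $G$ be the gradient and Hessian of $f:\mathbb R^n\to\mathbb R$. Write $\ell(x)=-\lambda_{\min}(G(x))$, which is called $\mu_{min}$ in [2]. Both methods approximate the CSDP, the solution of $dx/dt=-g(x)$, over a time $1/\mu$ by a step

$$p(x,\mu)=-B(x,\mu)g(x),\qquad B(x,\mu)=\frac1\mu\,\psi\!\left(\frac{G(x)}{\mu}\right),\qquad \psi(t)=\frac{1-R(t)}{t}. \tag{1}$$

Nimp1 uses the implicit Euler method, and Behrman's method solves the linearised equation exactly. These choices correspond to

$$R(t)=\frac1{1+t}\quad\text{(Nimp1)},\qquad R(t)=e^{-t}\quad\text{(Behrman)}.$$

On $(-1,\infty)$ both $R$ and $\psi$ are analytic and positive. Also $R'<0$, $R(0)=1$ and $R(t)\to0$ as $t\to\infty$. It follows from (1) that

$$Gp=(R(G/\mu)-I)g. \tag{2}$$

A trial step is judged by the ratios

$$d=\frac{f(x+p)-f(x)}{p^Tg},\qquad r=\frac{f(x+p)-f(x)}{p^Tg+\frac12p^TGp}.$$

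The parameters satisfy $\alpha_1,\alpha_2\in(0,\frac12)$, $\eta_2\in(0,1)$ and $0<\nu_1<\nu_2<1$. An initial value $\mu_0$ is fixed throughout. We add a parameter $\gamma>1.1$, which has the value 2 in [2].

**Algorithm 1** (iteration $k$ of Algorithm 3 in [2], when $\ell_k=\ell(x_k)>0$)

1. Set $\tilde\mu=\max(\mu_k,\gamma\ell_k)$.
2. While the step $p(x_k,\tilde\mu)$ has $d>1-\alpha_1$ and $r>\eta_2$, and $\tilde\mu>1.1\ell_k$, replace $\tilde\mu$ by $\tilde\mu-\nu_2(\tilde\mu-\ell_k)$.
3. While the step has $d<\alpha_2$, replace $\tilde\mu$ by $\tilde\mu+\nu_1(\tilde\mu-\ell_k)$.
4. Set $x_{k+1}=x_k+p(x_k,\tilde\mu)$ and $\mu_{k+1}=\tilde\mu$.

Step 2 is extrapolation and step 3 is interpolation. When the Hessian is positive definite the Newton step is tried first. We write $j_k$ for the number of extrapolations in iteration $k$. By convention, a run started at a stationary point stays there with $j_k=0$.

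Put $q=1-\nu_2$ and $\sigma=1-2\alpha_1$. If the first trial value is $\gamma\ell_k$, then the trial values in step 2 are $\theta_i\ell_k$, where

$$\theta_i=1+(\gamma-1)q^i,\qquad i=0,1,\dots \tag{3}$$

Let $J\ge1$ be the first index with $\theta_J\le1.1$.

On a quadratic, if the gradient is an eigenvector with eigenvalue $\lambda$, then (2) gives $d=\frac12(1+R(\lambda/\mu))$. The test on $d$ is therefore tied at trial $j$ when $\lambda/\ell$ equals the number $\kappa_j>0$ defined by

$$R(\kappa_j/\theta_j)=\sigma,\qquad 0\le j<J. \tag{4}$$

We call $\kappa_0,\dots,\kappa_{J-1}$ the *critical ratios*. For a given $j$, and for $i=0,1$, put

$$\sigma_i=R(\kappa_j/\theta_{j+i}),\qquad a_i=R(-1/\theta_{j+i}),\qquad \rho_i=\sigma_i^2/a_i. \tag{5}$$

Thus $\sigma_i$ is the contraction along the tied direction and $a_i$ is the expansion along the direction of most negative curvature. We have $\sigma_1<\sigma_0=\sigma$ and $0<\rho_1<\rho_0<1$. Finally, define $s_j>0$ and $s$ by

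$$\rho_0^{\,s_j}+\rho_1^{\,s_j}=1,\qquad s=\max_{0\le j<J}s_j. \tag{6}$$

## 4 An upper bound on the attracted set

**Assumption 1:** $f$ is twice differentiable near $x^*$ and $G$ is Lipschitz there. Moreover $g(x^*)=0$, and the least eigenvalue $\lambda_n$ of $A=G(x^*)$ is negative.

We allow $A$ to be singular. For a neighbourhood $U$ of $x^*$, let $W(U)$ be the set of starting points whose iterates all lie in $U$ and converge to $x^*$. We say that $j$ is *resonant* if $\kappa_j|\lambda_n|$ is an eigenvalue of $A$.

**Theorem 4.1:** *If Assumption 1 holds then, for either method, there is a ball $U$ centred on $x^*$ such that*

$$\dim_H W(U)\le n-1+\max\{s_j: j\text{ is resonant}\}.$$

*If no index is resonant then $\dim_HW(U)\le n-1$.*

The proof shows first that a convergent run eventually chooses between at most two values of $j_k$. It then estimates the thickness of the set of points which share a given sequence of choices.

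### 4.1 The iteration near the saddle point

Move $x^*$ to the origin and divide $f$ and $\mu_0$ by $|\lambda_n|$. This rescaling does not alter the iterates, and it makes $\ell(0)=1$. Put $M=[1+q/20,\ \max(\mu_0,2\gamma)]$, and take $U$ so small that $|\ell-1|\le q/40$ on it.

For $(x,\mu)\in U\times M$ the spectrum of $G(x)/\mu$ lies in a compact subset of $(-1,\infty)$. Hence $B$ is uniformly positive definite. By Cauchy's integral formula it is also Lipschitz in $(x,\mu)$. Writing $\Phi(x,\mu)=x+p(x,\mu)$, we have, uniformly on $U\times M$,

$$\Phi(x,\mu)-\Phi(x',\mu')=R(A/\mu)(x-x')+O\big((\|x\|+\|x'\|)(\|x-x'\|+|\mu-\mu'|)\big), \tag{7}$$

$$g(\Phi(x,\mu))=R(A/\mu)g(x)+O(\|x\|\,\|g(x)\|), \tag{8}$$

$$d=\frac12+\frac{g^TB\,R(G/\mu)g}{2g^TBg}+O(\|g\|),\qquad r=1+O(\|g\|). \tag{9}$$

To obtain (7), write $Bg-B'g'=B(g-g')+(B-B')g'$ and use $I-B(0,\mu)A=R(A/\mu)$. Estimates (8) and (9) follow from (2) and Taylor's theorem, since $\|p\|=O(\|g\|)$.

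Because $R>0$ and $\alpha_2<\frac12$, we can shrink $U$ so that $d>\alpha_2$ and $r>\eta_2$ wherever $g\ne0$. Trial values in step 2 never fall below $(1+q/10)\ell_k$. By induction, as long as the iterates remain in $U$, all trial values lie in $M$ and there is no interpolation. Thus the $j_k$ are bounded and

$$\mu_{k+1}=(1-q^{j_k})\ell_k+q^{j_k}\max(\mu_k,\gamma\ell_k). \tag{10}$$

By (8) we may also suppose that $\|g_{k+1}\|\ge c\|g_k\|$ for some $c>0$, where $g_k=g(x_k)$. The gradient therefore never vanishes on a run from $W(U)\setminus\{0\}$.

**Lemma 4.2:** *For each run from $W(U)\setminus\{0\}$ there is an eigenvalue $\lambda\ge0$ of $A$ such that*

$$\frac{\|g_{k+1}\|}{\|g_k\|}-R\Big(\frac{\lambda}{\mu_{k+1}}\Big)\to0,$$

*and the ratio $d$ for the step $p(x_k,\mu)$ tends to $\frac12(1+R(\lambda/\mu))$, uniformly for $\mu\in M$.*

To see this, choose a gap between two consecutive distinct eigenvalues of $A$. Let $P$ project onto the eigenspaces below the gap, and put $\phi_k=\|(I-P)g_k\|/\|Pg_k\|\in[0,\infty]$. Since $R$ is positive and strictly decreasing and $M$ is compact, (8) gives a constant $\chi<1$ with the following property. For every fixed $T\ge1$,

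$$\phi_k\le T\quad\text{implies}\quad\phi_{k+1}\le\chi\phi_k+o(1)\qquad(k\to\infty).$$

If $\phi_k\le T$ for arbitrarily large $k$, this bound eventually persists and $\phi_k\to0$. If that happens for no $T$, then $\phi_k\to\infty$.

Applying this alternative to every gap shows that $g_k/\|g_k\|$ approaches a single eigenspace of $A$. The two limits now follow from (8) and (9). The eigenvalue cannot be negative, since $\|g_k\|$ would then eventually increase. ∎

**Lemma 4.3:** *For such a run, suppose that $j_k$ is not eventually constant. Then $\lambda=\kappa_j$ for some $j<J$, we have $j_k\in\{j,j+1\}$ for all large $k$, and $\mu_{k+1}-\theta_{j_k}\to0$.*

Let $m_k=\max(\mu_k,\gamma\ell_k)$ be the first trial value, and fix $\epsilon>0$. For large $k$ we have $m_{k+1}\le\max(\mu_{k+1},\gamma+\epsilon)$. We always have $\mu_{k+1}\le m_k$, and $m_k-\mu_{k+1}$ is bounded away from zero when $j_k\ge1$. Since $j_k\ge1$ infinitely often, it follows that $m_k\le\gamma+\epsilon$ eventually. As $m_k\ge\gamma\ell_k$, we obtain $m_k\to\gamma$. Hence trial value number $i$ tends to $\theta_i$, which proves the last assertion.

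For $i<J$ and large $k$, the comparison with $1.1\ell_k$ is passed at trial $i$. By Lemma 4.2, the test on $d$ is eventually passed there if $R(\lambda/\theta_i)>\sigma$. It is eventually failed if $R(\lambda/\theta_i)<\sigma$.

Suppose that $R(\lambda/\theta_i)>\sigma$ for all $i<J$. Then $j_k\ge J\ge1$ for large $k$, so eventually $m_{k+1}=\gamma\ell_{k+1}$ exactly. Extrapolation then stops exactly at trial $J$, and $j_k$ is eventually constant, contrary to hypothesis.

There is therefore a first $j<J$ with $R(\lambda/\theta_j)\le\sigma$. Strict inequality would give $j_k=j$ eventually. So $\lambda=\kappa_j$, and since $R(\lambda/\theta_{j+1})<\sigma$ we have $j_k\in\{j,j+1\}$ eventually. ∎

Now write $x=(u,y)$, where $y$ is the component in the eigenspace of $A$ for the eigenvalue $-1$. Put $a(\mu)=R(-1/\mu)$. The symbol $\Delta$ denotes the difference between two runs which have the same $\mu_0$.

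**Lemma 4.4:** *The following holds if $U$ is small enough. Suppose that two runs stay in $U$ up to iterate $K$, have the same $j_0,\dots,j_{K-1}$, and satisfy $\|\Delta u_0\|\le\|\Delta y_0\|$. Then $\|\Delta u_k\|\le\|\Delta y_k\|$ for $k\le K$. For $k<K$,*

$$\|\Delta y_{k+1}\|=\big(a(\mu_{k+1})+O(\|x_k\|+\|x_k'\|)\big)\|\Delta y_k\|, \tag{11}$$

*and the factor in brackets is at least a constant greater than 1.*

Let $L$ be $2\gamma$ times the Lipschitz constant of $\ell$. We include the inequality $|\Delta\mu_k|\le L\|\Delta y_k\|$ in an induction on $k$. By (10),

$$|\Delta\mu_{k+1}|\le\max(|\Delta\mu_k|,\gamma|\Delta\ell_k|)\le L\|\Delta y_k\|.$$

The error term in (7) is therefore $O((\|x_k\|+\|x_k'\|)\|\Delta y_k\|)$, which gives (11). There is a $c>0$ such that, for all $\mu\in M$, we have $a(\mu)\ge1+c$ and the other eigenvalues of $R(A/\mu)$ lie in $(0,a(\mu)-c]$. For small $U$ it follows that

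$$\|\Delta y_{k+1}\|\ge\max\{(1+c/2)\|\Delta y_k\|,\ \|\Delta u_{k+1}\|\}.$$

This completes the induction. ∎

### 4.2 Proof of Theorem 4.1

Two points of $W(U)$ with the same infinite sequence $(j_k)$ must satisfy $\|\Delta y_0\|\le\|\Delta u_0\|$. Otherwise Lemma 4.4 would make $\Delta y_k$ unbounded. Each sequence thus accounts for a subset of a Lipschitz graph of dimension at most $n-1$. There are only countably many eventually constant sequences, so together they account for a set of dimension at most $n-1$.

By Lemma 4.3, every other run is associated with a resonant index $j$. Fix this index and any $s'>s_j$. Choose numbers $\hat\sigma_i\in(\sigma_i,1)$ and $\hat a_i\in(1,a_i)$ such that $\hat\rho_i=\hat\sigma_i^2/\hat a_i$ satisfies

$$\hat\rho_0^{\,s'}+\hat\rho_1^{\,s'}<1.$$

By Lemmas 4.2 and 4.3, the remaining starting points are covered by countably many sets $W'$ of the following kind. An integer $K$ and the values $j_0,\dots,j_{K-1}$ are prescribed. For every $k\ge K$ we require that:

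- $j_k=j+i_k$ with $i_k\in\{0,1\}$;
- $\|g_{k+1}\|\le\hat\sigma_{i_k}\|g_k\|$;
- $\|x_k\|$ and $|\mu_{k+1}-\theta_{j_k}|$ are below a fixed tolerance, small enough to make the factor in (11) at least $\hat a_{i_k}$ for any two such runs.

On these runs the gradients decrease geometrically and $\|p\|=O(\|g\|)$. Hence $\sup_{l\ge k}\|x_l\|=O(\|g_k\|)$ for $k\ge K$. Taking $x'=0$ and $\mu'=\mu$ in (7) gives

$$y_{l+1}=a(\mu_{l+1})y_l+O(\|x_l\|^2).$$

The sequence $y_l$ is bounded and $a(\mu_{l+1})\ge1+c$, so solving this recurrence backwards yields

$$\|y_k\|=O\Big(\sup_{l\ge k}\|x_l\|^2\Big)=O(\|g_k\|^2)\qquad(k\ge K). \tag{12}$$

This is the source of the square in (5).

For a word $\omega\in\{0,1\}^N$, let $W'_\omega$ be the part of $W'$ on which $(i_K,\dots,i_{K+N-1})=\omega$. Put $\hat\rho_\omega=\prod_l\hat\rho_{\omega_l}$. If two points of $W'_\omega$ have $\|\Delta u_0\|\le\|\Delta y_0\|$, then (11) and (12) give

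$$\|\Delta y_0\|\prod_l\hat a_{\omega_l}\le\|\Delta y_{K+N}\|\le C\prod_l\hat\sigma_{\omega_l}^2.$$

So any two points of $W'_\omega$ satisfy $\|\Delta y_0\|\le\max(\|\Delta u_0\|,C\hat\rho_\omega)$.

Dividing the range of $u$ into cubes of side $\hat\rho_\omega$, we cover $W'_\omega$ by $O(\hat\rho_\omega^{-(n-1)})$ sets of diameter $O(\hat\rho_\omega)$. Over all words of length $N$, the sum of these diameters raised to the power $n-1+s'$ is

$$O\Big(\sum_\omega\hat\rho_\omega^{\,s'}\Big)=O\big((\hat\rho_0^{\,s'}+\hat\rho_1^{\,s'})^N\big)\to0.$$

Thus $\dim_HW'\le n-1+s'$. Taking the countable union and then letting $s'$ decrease to $s_j$ proves the theorem. ∎

**Note** If $A$ is nonsingular, every run which starts close enough to $x^*$ and converges to it stays in $U$. This follows by the length argument of [1]. On such a run, while $x_k\in U$, we have

$$0\le f(x_k)-f(x^*)\le C\|g_k\|^2,\qquad f(x_k)-f(x_{k+1})\ge c\|g_k\|\,\|x_{k+1}-x_k\|.$$

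Each step length is therefore at most a constant times the decrease in $\sqrt{f-f(x^*)}$. The total length is then too small for the run to leave $U$.

Distant starting points cannot be included, as an example like that in [8, Remark 6] shows. Let $b$ be a smooth function which equals 1 near the origin and vanishes for $\|x\|\ge1$. Take $f(x)=\|x\|^2-2b(x)(e^Tx)^2$, with $e$ a unit vector. From every point with $\|x\|>1$ the Newton step is accepted, and it lands on the saddle point at the origin.

## 5 A quartic function which attains the bound

We write $\mathcal H^t$ for $t$-dimensional Hausdorff measure.

**Theorem 5.1:** *Let $n\ge2$. Fix either method, any admissible parameters, any $\mu_0$ and any index $j<J$. There is a coercive quartic polynomial with a nondegenerate saddle point at the origin, at which $j$ is the only resonant index, with the following property. For every neighbourhood $U$ of the origin, $W(U)$ contains a set $W_0$ such that:*

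*(a) if $s_j>1$, then $W_0$ is open and non-empty;*

*(b) if $s_j\le1$, then $\mathcal H^{n-1+s_j}(W_0)>0$;*

*(c) at every iterate of every run from $W_0$, the Hessian has exactly one negative eigenvalue, and the gradient is not orthogonal to its eigenvector.*

Part (c) says that these runs satisfy Assumption 3 of [2]. Coercivity gives the lower bound on $f$, and the bounded Hessian on level sets, which are required there.

Since we may multiply the polynomial by a positive constant at the end, we can suppose that $\mu_0\le1$. Put $\lambda=\kappa_j$ and write $x=(\xi,v,y)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$. The function is

$$f(x)=\frac\lambda2\xi^2+\frac\Lambda2\|v\|^2-\frac12y^2+\xi^2y+\frac E6y^3+\Big(\xi^2-\frac{E\zeta}4y^2\Big)^2+y^4. \tag{13}$$

Here $\Lambda$ exceeds all the critical ratios and is so large that $R(\Lambda/\theta_{j+i})<\sigma_i^3$ for $i=0,1$. The constants $E$ and $\zeta$ will be chosen later. The quartic terms form a positive definite form in $(\xi,y)$, so $f$ is coercive.

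The term $\xi^2y$ bends the surface of points attracted by each fixed multiplier $\theta$, and the amount of bending depends on $\theta$. The terms containing $E$ make the test on $d$ choose the multiplier which keeps the iterate between two of these surfaces.

### 5.1 The steps available to the search

We consider points at which $\xi>0$ is small, $\|v\|<\xi^3$, and $z=y/\xi^2$ lies in a bounded interval. Constants in $O(\cdot)$ may depend on that interval and on $E$ and $\zeta$. Put

$$\beta=\frac2{1+\lambda},\qquad z_*=\frac{1-\lambda}{1+\lambda},\qquad \sigma_\theta=R(\lambda/\theta),\qquad a_\theta=R(-1/\theta),$$

$$\bar z(\theta)=z_*+\frac{(1-\sigma_\theta)^2+\lambda(1-\sigma_\theta^2)}{(1+\lambda)(a_\theta-\sigma_\theta^2)}. \tag{14}$$

**Lemma 5.2:** *For fixed $\theta>1$, the step with $\mu=\theta\ell(x)$ leads to a point with*

$$\xi^+=\sigma_\theta\xi+O(\xi^3),\qquad z^+=\bar z(\theta)+\frac{a_\theta}{\sigma_\theta^2}\,(z-\bar z(\theta))+O(\xi^2). \tag{15}$$

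*Its ratio $d$ satisfies*

$$d=\frac{1+\sigma_\theta}2+\big[D_\theta(z)-c_\theta E(z-\zeta)\big]\xi^2+O(\xi^4), \tag{16}$$

*where the polynomial $D_\theta$ and the constant $c_\theta>0$ do not depend on $E$ or $\zeta$. Moreover, $\bar z(\theta)$ exceeds $z_*$ and is strictly increasing in $\theta$.*

The proof is a calculation. The Hessian is block diagonal, with block $\Lambda I$ in $v$. In the other two variables,

$$g_\xi=\lambda\xi+O(\xi^3),\qquad g_y=(1-z)\xi^2+O(\xi^4),\qquad G_{\xi y}=2\xi+O(\xi^3),$$

$$G_{\xi\xi}=\lambda+(2z+12)\xi^2+O(\xi^4),\qquad G_{yy}=-1+E(z-\zeta)\xi^2+O(\xi^4).$$

The eigenvectors of this block are $(\cos\phi,\sin\phi)$ and $(-\sin\phi,\cos\phi)$, with $\phi=\beta\xi+O(\xi^3)$. The eigenvalues are $\lambda_+$ and $-\ell$, where

$$\lambda_+=\lambda+(2z+12+2\beta)\xi^2+O(\xi^4),\qquad \ell=1+[2\beta-E(z-\zeta)]\xi^2+O(\xi^4). \tag{17}$$

Since $z_*=1-\lambda\beta$, the components of the gradient along these eigenvectors are

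$$g_+=\lambda\xi+O(\xi^3),\qquad g_-=-(z-z_*)\xi^2+O(\xi^4). \tag{18}$$

By (2), the corresponding components of the step are

$$p_+=-(1-\sigma_\theta)\xi+O(\xi^3),\qquad p_-=(a_\theta-1)(z-z_*)\xi^2+O(\xi^4).$$

Rotating back gives $p_\xi=-(1-\sigma_\theta)\xi+O(\xi^3)$ and

$$p_y=\big[(a_\theta-1)(z-z_*)-\beta(1-\sigma_\theta)\big]\xi^2+O(\xi^4).$$

Hence $\sigma_\theta^2z^+=z_*+a_\theta(z-z_*)-\beta(1-\sigma_\theta)+O(\xi^2)$. The affine part of this map has fixed point (14), which proves (15).

Next, put $R_+=R(\lambda_+/(\theta\ell))$. By (2) and the Taylor expansion of (13),

$$f(x+p)-f(x)=\frac{1+R_+}2\,g_+p_++\frac{1+a_\theta}2\,g_-p_-+p_\xi^2p_y+4\xi p_\xi^3+p_\xi^4+O(\xi^6).$$

We also have $g^Tp=g_+p_++g_-p_-+O(\xi^6)$. Therefore

$$d=\frac{1+R_+}2+\frac{\frac12(a_\theta-R_+)g_-p_-+p_\xi^2p_y+4\xi p_\xi^3+p_\xi^4+O(\xi^6)}{-\lambda(1-\sigma_\theta)\xi^2+O(\xi^4)}.$$

Up to $O(\xi^4)$, the last fraction is $\xi^2$ times a polynomial in $z$ which involves neither $E$ nor $\zeta$. Expanding $R_+$ by means of (17) now gives (16), with

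$$c_\theta=-\frac{\lambda}{2\theta}R'(\lambda/\theta)>0.$$

The inequality $\bar z>z_*$ is clear from (14). For monotonicity, put $t=1/\theta\in(0,1)$. For Nimp1,

$$(1+\lambda)(\bar z-z_*)=\frac{\lambda^2(1-t)(2+(1+\lambda)t)}{1+2\lambda+\lambda^2t}.$$

With $b=(1+2\lambda)/\lambda^2$, which exceeds $\beta$, the logarithmic derivative in $t$ is

$$\frac{b-\beta}{(t+\beta)(t+b)}-\frac1{1-t}\le\frac{b-\beta}{\beta b}-1=\frac{1+3\lambda}{2+4\lambda}-1<0.$$

For Behrman's method, $(1+\lambda)(\bar z-z_*)=N_1(t)/N_2(t)$, where

$$N_1=(e^{\lambda t}-1)^2+\lambda(e^{2\lambda t}-1),\qquad N_2=e^{(1+2\lambda)t}-1.$$

Both functions vanish at $t=0$, we have $N_2'>0$, and

$$\frac{N_1'}{N_2'}=\frac{2\lambda}{1+2\lambda}\big[(1+\lambda)e^{-t}-e^{-(1+\lambda)t}\big]$$

is strictly decreasing. The ratio $N_1/N_2$ is the average of this function over $[0,t]$ with weight $N_2'$, so it too is strictly decreasing. ∎

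Put $\bar z_i=\bar z(\theta_{j+i})$, so that $z_*<\bar z_1<\bar z_0$. Define

$$Z=[\bar z_1,\bar z_0],\qquad T_i(z)=\bar z_i+(z-\bar z_i)/\rho_i,\qquad S_i=T_i^{-1}.$$

Thus $T_0$ and $T_1$ describe, to leading order, the effect of making $j$ and $j+1$ extrapolations. For example, Nimp1 with the parameters of [2] and $j=0$ has $\lambda=8$, $T_0(z)=50z+15$ and $T_1(z)=273.8z+159.84$.

### 5.2 The choice made by the search

Let $\tau$ be the midpoint of $S_1(\bar z_0)$ and $S_0(\bar z_1)$. It is interior to $Z$. Consider the affine function

$$h(z)=z-\tau-\sigma_0^2(T_0(z)-\tau).$$

It is positive at $\tau$, because $T_0(\tau)<\tau$. It is positive at $\bar z_0$, because $\sigma_0<1$. We can therefore choose $\delta>0$ such that $h>0$ on $[\tau-\delta,\bar z_0+\delta]$ and $\bar z_1-\delta>z_*$. Define the region

$$H=\{x:\ 0<\xi<\epsilon,\ \ \|v\|<\xi^3,\ \ \bar z_1-\delta\le y/\xi^2\le\bar z_0+\delta\}.$$

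For small $\epsilon$ it lies in any given neighbourhood of the origin. By (17) and (18), the property in part (c) of the theorem holds throughout $H$. By the choice of $\Lambda$, both available steps preserve the inequality $\|v\|<\xi^3$.

**Lemma 5.3:** *There are $E$, $\zeta$ and $C_0$ such that the following holds for all small $\epsilon$. If $x_k\in H$ and $\mu_k\le\gamma\ell_k$, then $j_k\in\{j,j+1\}$, the step uses $\mu=\theta_{j_k}\ell_k$, and $\mu_{k+1}\le\gamma\ell_{k+1}$. Moreover,*

$$j_k=j+1\ \text{ if }\ z_k<\tau-C_0\xi_k^2,\qquad\quad j_k=j\ \text{ if }\ z_k>\tau+C_0\xi_k^2.$$

The first trial value is $\gamma\ell_k$. By Section 4.1 the test on $r$ is passed and there is no interpolation. By (4) and (16), when $\epsilon$ is small the trials before number $j$ lead to extrapolation, and trial $j+1$ does not. Only the outcome of trial $j$ remains to be found.

Write $D$ and $c$ for $D_\theta$ and $c_\theta$ at $\theta=\theta_j$, and set

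$$\zeta=\tau-\frac{D(\tau)}{cE}.$$

The square bracket in (16) then vanishes at $z=\tau$. If $E$ is large, its derivative is at most $-1$ on $[\bar z_1-\delta,\bar z_0+\delta]$. The constant term in (16) is $1-\alpha_1$, so the stated rule follows.

It remains to check the value of $\mu$ which is carried forward. If $j_k\ge1$, then $\mu_{k+1}\le\theta_1\ell_k<\gamma\ell_{k+1}$, since $\ell_k$ and $\ell_{k+1}$ are both close to 1. If $j_k=0$, then $j=0$, $\mu_{k+1}=\gamma\ell_k$ and $z_k\ge\tau-\delta$. In this case (15) and (17) give

$$\ell_{k+1}-\ell_k=\Big[E\,h(z_k)+(1-\sigma_0^2)\Big(\frac{D(\tau)}c-2\beta\Big)\Big]\xi_k^2+O(\xi_k^4).$$

This is positive if we first choose $E$ large and then $\epsilon$ small. ∎

We now fix $E$ and $\zeta$, and enlarge $C_0$ so that the error in the formula for $z^+$ in (15) is at most $C_0\xi^2$ for both steps. We also fix $\chi\in(\sigma_0^2,1)$. For small $\epsilon$, either step from a point of $H$ gives $(\xi^+)^2\le\chi\xi^2$. A run which stays in $H$ therefore converges to the origin. The condition $\mu_0\le\gamma\ell_0$ holds because $\mu_0\le1$.

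### 5.3 The case $s_j>1$

Here $\rho_0+\rho_1>1$, so $S_0(\bar z_1)<\tau<S_1(\bar z_0)$. It follows that

$$\bar z_1<T_0(\tau)<\tau<T_1(\tau)<\bar z_0.$$

Choose $\delta'>0$ so that $Z'=(\bar z_1+\delta',\bar z_0-\delta')$ contains $T_0(\tau)$ and $T_1(\tau)$. Each $T_i$ is increasing and moves points away from $\bar z_i$. Hence $T_1$ maps $[\bar z_1+\delta',\tau]$ onto a compact subset of $Z'$, and $T_0$ does the same to $[\tau,\bar z_0-\delta']$.

These inclusions survive the errors of order $\xi^2$ in (15) and in Lemma 5.3. For small $\epsilon$, a run which starts in the open set

$$W_0=\{x:\ 0<\xi<\epsilon,\ \|v\|<\xi^3,\ y/\xi^2\in Z'\}$$

therefore never leaves it. This proves part (a).

### 5.4 The case $s_j\le1$

Now $S_1(Z)$ lies to the left of $\tau$ and $S_0(Z)$ lies to the right, although they may touch at $\tau$. For a sequence $\omega\in\{0,1\}^{\mathbb N}$, let

$$\pi_k(\omega)=\lim_{N\to\infty}S_{\omega_k}\circ\cdots\circ S_{\omega_N}(\bar z_0).$$

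Then $\pi_k\in S_{\omega_k}(Z)$ and $\pi_{k+1}=T_{\omega_k}(\pi_k)$. We shall show that, for many $\omega$, some run of the algorithm follows the sequence $\pi_k(\omega)$ closely.

Fix $\xi_0\in(0,\epsilon)$ and $v_0$ with $\|v_0\|<\xi_0^3$. Put

$$\varepsilon_k=\frac{C_0\,\chi^k\xi_0^2}{1-\rho_0},$$

and take $\epsilon$ so small that $\varepsilon_0\le\delta$. We first impose the multiplier $\theta_{j+\omega_k}$ at iteration $k$, regardless of the tests. We claim that $y_0$ can be chosen so that

$$|z_k-\pi_k(\omega)|\le\varepsilon_k\qquad\text{for all }k. \tag{19}$$

Suppose that (19) holds up to index $k$ on a compact interval of values of $y_0$, and that $z_k-\pi_k$ equals $-\varepsilon_k$ and $\varepsilon_k$ at its two ends. Such an interval exists for $k=0$. By (15), the values of $z_{k+1}-\pi_{k+1}$ at the two ends have opposite signs, and their moduli are at least

$$\varepsilon_k/\rho_0-C_0\xi_k^2\ge\varepsilon_k\ge\varepsilon_{k+1}.$$

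By continuity, some subinterval has the same property for index $k+1$. Any point of the intersection of these nested intervals satisfies (19). We choose one and call it $y_0(\omega)$.

Call $\omega$ *good* if $|\pi_k(\omega)-\tau|>2\varepsilon_k$ for all $k$. For a good sequence, $z_k$ is on the same side of $\tau$ as $\pi_k$, at a distance greater than $C_0\xi_k^2$. By Lemma 5.3 and induction, the algorithm itself makes the choices which we imposed. Let $W_0$ consist of all the points $(\xi_0,v_0,y_0(\omega))$ with $\omega$ good. Their runs stay in $H$, so $W_0\subset W(U)$.

To see that there are many good sequences, choose the $\omega_k$ independently, with probabilities $\rho_0^{s_j}$ and $\rho_1^{s_j}$. All the $\pi_k$ have the same distribution $\mathfrak m$. It satisfies the standard estimate

$$\mathfrak m(V)\le C\,|V|^{s_j}\qquad\text{for every interval }V. \tag{20}$$

Indeed, for $0<|V|<|Z|$, subdivide $Z$ by the maps $S_i$, stopping each branch as soon as its length is at most $|V|$. The resulting intervals have disjoint interiors and lengths at least $\rho_1|V|$, so a bounded number of them meet $V$. Each branch has probability at most $(|V|/|Z|)^{s_j}$.

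By (20), the probability that $\omega$ is not good is at most $C\sum_k(4\varepsilon_k)^{s_j}$. This is less than $\frac12$ when $\epsilon$ is small. Using (20) again, we find that

$$\Pi=\{\pi_0(\omega):\omega\text{ is good}\}$$

has positive $\mathcal H^{s_j}$ measure.

We next transfer this measure to the starting points. Let $\omega$ and $\omega'$ be good sequences which first differ at index $K$. Then $\pi_K$ and $\pi_K'$ are on opposite sides of $\tau$, and more than $4\varepsilon_K$ apart. By (19),

$$|\pi_K-\pi_K'|\le2|z_K-z_K'|.$$

Lemma 4.4 applies to the two runs, with $\Delta u_0=0$. The errors in (11) and (15) decrease geometrically with $k$, so

$$|\Delta\xi_K|\le|\Delta y_K|\le C|\Delta y_0|\prod_{k<K}a_{\omega_k},\qquad \xi_K\ge C^{-1}\xi_0\prod_{k<K}\sigma_{\omega_k}.$$

The identity $(z_K-z_K')\xi_K^2=\Delta y_K-z_K'(\xi_K+\xi_K')\Delta\xi_K$ shows that $|z_K-z_K'|\le2|\Delta y_K|/\xi_K^2$ for small $\epsilon$. Since $\rho_i=\sigma_i^2/a_i$, these inequalities combine to give

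$$|\pi_0(\omega)-\pi_0(\omega')|=|\pi_K-\pi_K'|\prod_{k<K}\rho_{\omega_k}\le\frac{C'}{\xi_0^2}\,|y_0(\omega)-y_0(\omega')|.$$

Thus $\Pi$ is a Lipschitz image of the section of $W_0$ above $(\xi_0,v_0)$. Every such section therefore has positive $\mathcal H^{s_j}$ measure.

Finally, we use the slicing inequality [7, Theorem 7.7]. For any $X\subset\mathbb R^{n-1}\times\mathbb R$ and $0\le t\le1$, it states that

$$\int^*\mathcal H^t(\{y:(u,y)\in X\})\,du\le c_n\,\mathcal H^{n-1+t}(X),$$

where $\int^*$ is the upper integral. The pairs $u=(\xi_0,v_0)$ fill an open set, so $\mathcal H^{n-1+s_j}(W_0)>0$. This completes the proof of Theorem 5.1. ∎

## 6 A comparison of Nimp1 and Behrman's method

Theorems 4.1 and 5.1 show that the largest possible dimension of $W(U)$, for small $U$, is exactly $n-1+\min(1,s)$. Call a choice of method and parameters *safe* if, for every $\mu_0$ and whenever Assumption 1 holds, $W(U)$ has Lebesgue measure zero for some neighbourhood $U$.

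**Theorem 6.1:** *Let $n\ge2$. A choice is safe if and only if $s<1$. For given $\gamma$ and $\alpha_1$, all values of the remaining parameters are safe if and only if*

$$2(1-2\alpha_1)^2\le R(-1/\gamma). \tag{21}$$

*If (21) fails, then for all small $\nu_2$ a nondegenerate saddle point of a quartic attracts an open set. In particular, a given $\gamma$ is safe for all values of the other parameters if and only if $\gamma\le2$ for Nimp1, or $\gamma\le1/\ln2$ for Behrman's method.*

The first statement follows from Theorems 4.1 and 5.1, including the case $s=1$. For the second, recall that $s_j<1$ exactly when $\rho_0+\rho_1<1$. By (5),

$$\rho_1<\rho_0\le\frac{(1-2\alpha_1)^2}{R(-1/\gamma)},$$

so (21) is sufficient. For $j=0$ the second inequality is an equality, and $\rho_1\to\rho_0$ as $\nu_2\to0$. If (21) fails, we therefore have $s_0>1$ for all small $\nu_2$. Lastly, (21) holds for every $\alpha_1\in(0,\frac12)$ exactly when $R(-1/\gamma)\ge2$. The value of $R(-1/\gamma)$ is $\gamma/(\gamma-1)$ for Nimp1 and $e^{1/\gamma}$ for Behrman's method. ∎

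The condition $R(-1/\gamma)\ge2$ has a simple meaning. The first trial step must at least double a small displacement along the direction of most negative curvature, because the search can have two outcomes to choose from. With $\gamma=2$, the implicit Euler step doubles this displacement exactly, while Behrman's step multiplies it by only $\sqrt e$.

For Behrman's method with $\gamma=2$, condition (21) fails when

$$\alpha_1<\tfrac12\big(1-e^{1/4}/\sqrt2\big)\approx0.046.$$

It is not necessary for $\nu_2$ to be small. If we keep the parameters of [2], including $\nu_2=0.75$, but set $\alpha_1=0.01$, then for $j=0$

$$\rho_0+\rho_1=0.98^2e^{-1/2}+0.98^{3.2}e^{-4/5}\approx1.0037,$$

and Theorem 5.1(a) applies.

The experiments in [2] use $\gamma=2$, $\alpha_1=0.4$ and $\nu_2=0.75$. The multipliers (3) are then $2$, $5/4$ and $17/16$, and there are two critical ratios for each method. They are listed in Table 1.

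| Method | $j$ | $\kappa_j$ | $\rho_0$ | $\rho_1$ | $s_j$ |
|---|---|---|---|---|---|
| Nimp1 | 0 | $8$ | $1/50$ | $5/1369$ | 0.147 |
| Nimp1 | 1 | $5$ | $1/125$ | $17/9409$ | 0.125 |
| Behrman | 0 | $2\ln5$ | $5^{-2}e^{-1/2}$ | $5^{-16/5}e^{-4/5}$ | 0.146 |
| Behrman | 1 | $\frac54\ln5$ | $5^{-2}e^{-4/5}$ | $5^{-40/17}e^{-16/17}$ | 0.159 |

Table 1: Critical ratios and excess dimensions (to three decimal places) for the parameters of [2]

Both methods are safe with these values, but neither confines the attracted set to a countable union of Lipschitz hypersurfaces. For Nimp1 we can also say something about the speed of escape, which is raised at the end of Section 6 of [2].

**Theorem 6.2:** *Suppose that Assumption 1 holds, that Nimp1 is used with the parameters of [2], and that $\mu_0\le2|\lambda_n|$. For a small enough ball $U$ centred on $x^*$, the set of starting points with $x_0,\dots,x_k\in U$ has Lebesgue measure $O(0.76^k)$.*

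We use the normalization of Section 4.1. By induction, each first trial value lies between $2\inf_U\ell$ and $2\sup_U\ell$. For small $U$ it follows that $j_k\in\{0,1,2\}$. The corresponding factors in (11) are as close as we wish to $2$, $5$ and $17$.

Fix $u_0$ and the values $j_0,\dots,j_{k-1}$. By Lemma 4.4, the values of $y_0$ which keep the run in $U$ form a set whose diameter is at most that of $U$ divided by the product of these factors. Its measure is at most a constant times this diameter. We now sum over the $3^k$ sequences, use $\frac12+\frac15+\frac1{17}<0.76$, and integrate over $u_0$. ∎

**Note** The excess dimension is caused by the test on $d$ in the extrapolation loop. If that loop is deleted, then $j_k=0$ for all $k$. If the loop is kept but its test on $d$ is deleted, then runs in a small enough ball have $j_k=J$ for $k\ge1$, unless they start at a stationary point. In either case, the first paragraph of Section 4.2 gives $\dim_HW(U)\le n-1$ for both methods and all parameters.

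## 7 Conclusions

We have found the exact worst-case size of the set from which the curvilinear searches of [2] converge locally to a saddle point with negative curvature and a Lipschitz Hessian. For Nimp1, the expectation that such convergence is exceptional is correct locally in the sense of measure, for every admissible choice of parameters. It cannot be strengthened to the dimension $n-1$ familiar from smooth iterations, even when the gradient always has a component along negative curvature. For Behrman's method, the same search can hold an open set of starting points at a nondegenerate saddle.

Extrapolation was introduced to speed the escape from non-convex regions, and it is also the source of these effects. The open trap can be removed by lowering the factor 2 to $1/\ln2$ or less, and the excess dimension by deleting one test. We have not studied how either change affects performance on test problems. It also remains open whether Nimp1 avoids such saddle points from almost every starting point, near or distant, when $f$ is a polynomial.

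## References

[1] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[2] M. Bartholomew-Biggs, S. Beddiaf and B. Christianson. A comparison of methods for traversing regions of non-convexity in optimization problems. Version of September 2019.

[3] W. Behrman. *An Efficient Gradient Flow Method for Unconstrained Optimization*. PhD thesis, Stanford University, 1998.

[4] C. Bonatti and L. J. Díaz. Persistent nonhyperbolic transitive diffeomorphisms. *Annals of Mathematics*, 143(2):357–396, 1996.

[5] J. E. Hutchinson. Fractals and self similarity. *Indiana University Mathematics Journal*, 30(5):713–747, 1981.

[6] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.

[7] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

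[8] A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

[9] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

[10] G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans. Feedback control under data rate constraints: an overview. *Proceedings of the IEEE*, 95(1):108–137, 2007.

[11] T. T. Truong et al. A fast and simple modification of Newton's method avoiding saddle points. *Journal of Optimization Theory and Applications*, 199:805–830, 2023.
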